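# Fairness Under Coupled Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Ilvento showed that a system assembled from individually fair classifiers can be very unfair. We prove an optimal composition theorem for systems that may correlate the coins of their classifiers. The loss in fairness is governed by the number $m$ of outcomes of the system, and does not depend on how many classifiers it consults or how it combines them. If each classifier's acceptance probabilities must be kept to within $\eta$, the best possible loss is $\Theta\big(\sqrt{\log m}\,\log^{3/2}(1/\eta)\big)$ for all small $\eta$ and all $m\ge \ln^3(1/\eta)$. If they must be kept exactly, a binary decision incurs no loss, while the loss for $m$ outcomes lies between $\Omega(m)$ and $O(m^{3/2})$. The main tool is a coupling of arbitrarily many classifiers through a single reversible random walk.

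## 1 Introduction

Consequential decisions are seldom made by one classifier. Whether a student attends college depends on several admissions offices and several financial aid offices. Which advertisement a user sees depends on every bidder in an auction. *Individual fairness* [7] asks that similar people receive similar distributions over outcomes, and one would like to certify it one component at a time.

Dwork and Ilvento [8] showed that this fails. Already the OR of $k$ fair classifiers can stretch distances by a factor of $k$. They contrasted this with the composition guarantees of differential privacy, gave remedies for particular systems, and asked for further mechanisms for fair composition.

Their counterexamples run the classifiers on independent coins. Independence is not part of what any one classifier promises, since its fairness and accuracy depend only on its own acceptance probabilities. We therefore ask how fair a system can be made by choosing only the *joint* distribution of the classifiers' answers.

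Let $\Lambda(m,\eta)$ be the least factor by which distances must be stretched, in the worst case over all systems with $m$ outcomes and any number of fair binary classifiers, when each acceptance probability may move by at most $\eta$ (Definition 2.2). It is not evident that this quantity is finite.

**Main Theorem.** *There are absolute constants $c,C,\eta_0>0$ such that the following hold for all $m\ge2$.*

1. $\Lambda(2,0)=1$.
2. $\Lambda(m,\eta)\le 126\sqrt{\ln m}\,\ln^{3/2}(1/\eta)$ *for $0<\eta\le 1/2$.*
3. $\Lambda(m,\eta)\ge c\sqrt{\ln m}\,\ln^{3/2}(1/\eta)$ *for $0<\eta\le\eta_0$ and $m\ge\ln^3(1/\eta)$.*
4. $cm\le\Lambda(m,0)\le Cm^{3/2}$.

**Binary Compositions** (Section 3). Every yes/no function of fair classifiers can be made exactly fair without changing any acceptance probability. This covers OR, AND, thresholds and parity. When the system has an output metric of its own, a test on pairs of individuals decides whether fairness is attainable.

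**Compositions with Many Outcomes** (Section 4). Our central result concerns classifiers that are fair on the probit scale. These compose with loss $\sqrt{(\ln m)/2}$ and with exact acceptance probabilities. General fair classifiers reduce to this case through one shared Gaussian variable.

**Limits of Coupling** (Section 5). A single construction shows that both the factor $\sqrt{\log m}$ and the exponent $3/2$ are necessary, even for couplings tailored to the universe and the metric.

**Exact Composition** (Section 6). With $\eta=0$ the loss is still independent of the number of classifiers, but it is polynomial in $m$. We do not determine the exponent, which lies between $1$ and $3/2$.

**Implications of Our Results.** Components can be designed and audited separately, provided that a platform which sees their acceptance probabilities draws their answers jointly. The platform needs neither the metric nor the universe. Its fairness cost is set by the number of bits in the final decision.

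The guarantee is relative to any metric under which all the components are fair, such as the maximum of their task metrics. A guarantee for all systems cannot use a smaller metric, because a system may copy any one component. In particular, the conflict between competing tasks with different metrics, identified in [8], remains.

### 1.1 Related Work

The closest work is [8]. It gives a sufficient condition for an OR of independent classifiers to be fair. It also gives the mechanism RandomizeThenClassify, which resolves competition by consulting one randomly chosen classifier, at a large cost in allocation. Mossé [18] characterizes conjunctions and disjunctions under multiplicative metric fairness. Other work treats pipelines [9], cohort selection [1] and advertising auctions [5]. Wu, Chen and Liu [23] use shared randomness to derandomize a single fair classifier. Composition theorems for privacy [10] and replicability [3] protect the whole tuple of answers, and their cost grows with the number of components. We know of no earlier bound for arbitrary compositions of fair classifiers that is independent of this number.

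Mathematically, our question is a Lipschitz selection problem. The finiteness principle of Fefferman and Shvartsman [12] reduces such problems to small sets of points, at a cost depending on the dimension. We do not use it. We do borrow the following ideas.

- Reversible Markov chains as dual witnesses for Lipschitz problems are due to Ball [2]. The forward–backward martingale decomposition is due to Lyons and Zheng [16], and was brought to this area by Naor, Peres, Schramm and Sheffield [19]. The new ingredient in Section 4 is the statistic (2), which is asymptotically Gaussian around whichever point of the walk one conditions on.
- The probit scale underlies Gaussian differential privacy [6].
- Section 3 uses McShane's extension formula [17].
- Section 5 uses a correlation test in the style of fingerprinting arguments [11].
- Section 6 adapts the Steiner point methods of convex body chasing [4, 21] and the exponential perturbations of Kalai and Vempala [13].

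## 2 Preliminary Definitions and Assumptions

### 2.1 Individual Fairness

Let $\Delta_m$ be the set of distributions on $m$ outcomes. Total variation distance is
$$d(y,y')=\tfrac12\|y-y'\|_1=\max_{g\in\{\pm1/2\}^m}\langle g,y-y'\rangle .$$
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and apply $\Phi$ to vectors coordinatewise. Metrics may vanish on distinct points.

**Definition 2.1 (Individual Fairness [7]).** A map $y:U\to\Delta_m$ is *$L$-fair* for a metric $\mathcal D$ on the universe $U$ if $d(y(u),y(v))\le L\,\mathcal D(u,v)$ for all $u,v\in U$. It is *fair* if this holds with $L=1$.

For binary classifiers $C_1,\dots,C_k$, let $p_i(u)$ be the probability that $C_i$ accepts $u$. We call $p(u)\in[0,1]^k$ the *profile* of $u$. If each $C_i$ is fair for $\mathcal D_i$, then $\|p(u)-p(v)\|_\infty\le\max_i\mathcal D_i(u,v)$.

### 2.2 Coupled Composition

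A *composition function* is any map $f:\{0,1\}^k\to\Delta_m$. It gives the possibly randomized outcome of the system as a function of the classifiers' answers. For a distribution $\mu$ on $\{0,1\}^k$, write $f(\mu)=\mathbb E_{x\sim\mu}f(x)$.

**Definition 2.2 (Coupled Composition).** An *$\eta$-coupling rule* assigns to each $p\in[0,1]^k$ a distribution $\mu_p$ on $\{0,1\}^k$ with $\|\mathbb E_{x\sim\mu_p}x-p\|_\infty\le\eta$. It has *loss $L$* for $f$ if
$$d(f(\mu_p),f(\mu_q))\le L\|p-q\|_\infty\quad\text{for all }p,q.$$
We let $\Lambda(m,\eta)$ be the supremum, over all $k$ and $f$, of the least achievable loss.

Drawing the answers for $u$ from $\mu_{p(u)}$ then makes the system $L$-fair for $\max_i\mathcal D_i$, on every universe.

Define
$$\mathcal G=\operatorname{conv}\{(x,f(x)):x\in\{0,1\}^k\},\qquad K(p)=\{y:(p,y)\in\mathcal G\}.$$
Thus $K(p)$ is the nonempty compact convex set of outcome distributions attainable with marginals exactly $p$. A $0$-coupling rule amounts to a choice of $y(p)\in K(p)$ for each $p$.

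**Lemma 2.3.** *Suppose each point $u$ of a metric space is assigned a compact set of permitted distributions in $\Delta_m$. If an $L$-fair choice exists on every finite subset, then one exists on the whole space.*

*Proof.* The product of the permitted sets is compact. Each fairness constraint is closed and involves only two points. ∎

Our lower bounds therefore apply to finite instances. If $L<\Lambda(m,\eta)$, then for some $f$ and some finite $U\subset[0,1]^k$ with the $\ell_\infty$ metric, the fair classifiers $p_i(u)=u_i$ have no $L$-fair $\eta$-coupling.

## 3 Binary Functional Composition

Suppose a student can attend college if some college both admits and funds her. Draw one uniform threshold in $[0,1]$, and let each office accept when its acceptance probability exceeds the threshold. The student then attends with probability $\max_j\min(p_{\mathrm{admit},j},p_{\mathrm{fund},j})$, which is 1-Lipschitz in her profile. This familiar coupling works for monotone functions. We show that every binary function has a coupling that works.

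For $m=2$, identify a distribution with its probability of acceptance, and write $K(p(u))=[f^-(u),f^+(u)]$.

**Theorem 3.1.** *Let $\mathcal D^*$ be any metric on $U$. The classifiers can be coupled with exact marginals so that the system is fair for $\mathcal D^*$ if and only if*
$$f^-(u)-f^+(v)\le\mathcal D^*(u,v)\quad\text{for all }u,v\in U.$$
*This condition holds whenever every $C_i$ is fair for $\mathcal D^*$.*

*Proof.* Necessity is immediate. For sufficiency put $y(u)=\inf_v\,(f^+(v)+\mathcal D^*(u,v))$. This function is 1-Lipschitz. It is at most $f^+(u)$, by taking $v=u$, and at least $f^-(u)$, by the condition.

For the last assertion let $\delta=\|p(u)-p(v)\|_\infty$. Both profiles lie in a cube $a+[0,\delta]^k\subseteq[0,1]^k$. Hence there are $r,q,q'\in[0,1]^k$ with
$$p(u)=(1-\delta)r+\delta q,\qquad p(v)=(1-\delta)r+\delta q'.$$
Pick $z\in K(r)$, $w\in K(q)$ and $w'\in K(q')$. By convexity of $\mathcal G$,
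$$f^-(u)\le(1-\delta)z+\delta w,\qquad f^+(v)\ge(1-\delta)z+\delta w'.$$
So $f^-(u)-f^+(v)\le\delta\le\mathcal D^*(u,v)$. ∎

Taking $U=[0,1]^k$ gives $\Lambda(2,0)\le1$, and $f(x)=x_1$ gives equality. This proves part 1 of the Main Theorem.

## 4 Composition with Many Outcomes

With more outcomes, a coupling that is good for one event may be bad for another, and all $2^m$ events must be protected at once.

### 4.1 Fairness on the Probit Scale

We first measure the distance between acceptance probabilities after applying $\Phi^{-1}$.

**Theorem 4.1.** *For every $f:\{0,1\}^k\to\Delta_m$ there is a map $y:\mathbb R^k\to\Delta_m$ with $y(u)\in K(\Phi(u))$ and*
$$d(y(u),y(v))\le\sqrt{\tfrac{\ln m}{2}}\;\|u-v\|_\infty\quad\text{for all }u,v\in\mathbb R^k.$$

By duality, it is enough to answer one weighted collection of complaints of unfairness. We turn the complaints into a graph and hide the individual at a random time in a long walk on it. All the classifiers then answer from the walk alone.

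*Proof.* Put $L=\sqrt{(\ln m)/2}$. By Lemma 2.3 we may restrict to a finite set $U\subset\mathbb R^k$ with $|U|\ge2$.

**Step 1: complaints.** A *complaint* is a triple $e=(u_e,v_e,g_e)$ with distinct $u_e,v_e\in U$ and $g_e\in\{\pm1/2\}^m$. Let $d_e=\|u_e-v_e\|_\infty$. We need $y\in\prod_{u\in U}K(\Phi(u))$ such that $\langle g_e,y(u_e)-y(v_e)\rangle\le Ld_e$ for every $e$. By the minimax theorem, it suffices to find, for each probability vector $(w_e)$, such a $y$ with
$$\sum_e w_e\langle g_e,y(u_e)-y(v_e)\rangle\le L\sum_e w_ed_e. \tag{1}$$
The minimum of the left side over $y$ is continuous in $w$, so we may assume that all $w_e>0$.

**Step 2: the walk.** Fix a large integer $T$ with $\delta:=2/\sqrt T<\min_e d_e$. For each $e$, join $u_e$ to $v_e$ by a path of $n_e=\lceil d_e/\delta\rceil$ edges of weight $w_e$, using new interior vertices. Give the vertices of this path equally spaced positions $\xi(a)\in\mathbb R^k$ on the segment from $u_e$ to $v_e$. Adjacent positions differ by at most $\delta$ in every coordinate. Label a step $(a,a')$ on the path by $g(a,a')=g_e$ if it moves toward $v_e$, and by $-g_e$ otherwise.

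Let $X_0,\dots,X_{T+1}$ be the stationary random walk on this weighted graph. It is reversible, with stationary law $\pi(a)=\deg(a)/W$, where $\deg$ is the weighted degree and $W=2\sum_e w_en_e$. Define
$$\bar g(a)=\mathbb E[g(X_0,X_1)\mid X_0=a].$$
Let $\beta_i(a)$ and $s_i(a)$ be the mean and variance of $\xi_i(X_1)-\xi_i(X_0)$ given $X_0=a$. Then $|\beta_i|\le\delta$ and $s_i\le\delta^2$.

**Step 3: the answers.** With independent standard normals $N_1,\dots,N_k$, set
$$Y_i=\frac{\xi_i(X_0)+\xi_i(X_{T+1})}2-\frac12\sum_{t=1}^T\beta_i(X_t)+\Big(1-\frac14\sum_{t=1}^T s_i(X_t)\Big)^{1/2}N_i. \tag{2}$$
The square root is real because $T\delta^2=4$. Let $A\in\{0,1\}^k$ have coordinates $\mathbf 1[Y_i\ge0]$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of everything else. For $u\in U$ define
$$(p^T(u),y^T(u))=\mathbb E\big[(A,f(A))\mid X_\tau=u\big]\in\mathcal G.$$

**Step 4: the marginals converge to $\Phi(u)$.** Fix a coordinate and drop its index. Condition on $\tau=t_0$ and $X_{t_0}=u$. By reversibility, the parts of the walk after and before time $t_0$ are independent walks started at $u$. Hence
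$$\tfrac12\big(\xi(X_{t+1})-\xi(X_t)-\beta(X_t)\big),\quad t=t_0,t_0+1,\dots,T,$$
followed by
$$\tfrac12\big(\xi(X_{t-1})-\xi(X_t)-\beta(X_t)\big),\quad t=t_0,t_0-1,\dots,1,$$
form a sequence of $T+1$ martingale differences, each bounded by $\delta$. Let $M$ be their sum, and let $V$ be the sum of their conditional variances. Then
$$V=\tfrac14\sum_{t=1}^Ts(X_t)+\tfrac14s(u)\le2,\qquad Y=\xi(u)+M+\tfrac12\beta(u)+\big(1+\tfrac14s(u)-V\big)^{1/2}N.$$
Integrating out $N$ gives, for real $\theta$,
$$\mathbb E\,e^{\mathrm i\theta Y}=e^{\mathrm i\theta(\xi(u)+\beta(u)/2)-\theta^2(1+s(u)/4)/2}\;\mathbb E\,e^{\mathrm i\theta M+\theta^2V/2}.$$

For a single difference $D$ with conditional variance $v$, Taylor expansion gives $\mathbb E[e^{\mathrm i\theta D+\theta^2v/2}\mid\text{past}]=1+O_\theta(\delta^3)$. All partial products of these exponentials have modulus at most $e^{\theta^2}$. Telescoping, we obtain
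$$\mathbb E\,e^{\mathrm i\theta M+\theta^2V/2}=1+O_\theta(T\delta^3)=1+O_\theta(T^{-1/2}),$$
uniformly in $t_0$. By Lévy's continuity theorem, the law of $Y_i$ given $X_\tau=u$ converges to $N(u_i,1)$. Therefore $p^T(u)\to\Phi(u)$ as $T\to\infty$.

**Step 5: the complaints are answered.** The function $\bar g$ vanishes at interior vertices of the paths. For $u\in U$,
$$W\pi(u)\bar g(u)=\sum_{e:\,u_e=u}w_eg_e-\sum_{e:\,v_e=u}w_eg_e .$$
Since $\tau$ is independent of $A$ and the walk, and $f(A)$ is a probability vector,
$$\sum_ew_e\langle g_e,y^T(u_e)-y^T(v_e)\rangle=W\,\mathbb E\langle\bar g(X_\tau),f(A)\rangle\le\frac WT\,\mathbb E\max_{j\le m}\sum_{t=1}^T\bar g_j(X_t). \tag{3}$$
The labels are antisymmetric, so
$$2\sum_{t=1}^T\bar g(X_t)=\sum_{t=1}^T\big(\bar g(X_t)-g(X_t,X_{t+1})\big)+\sum_{t=1}^T\big(\bar g(X_t)-g(X_t,X_{t-1})\big)+g(X_T,X_{T+1})-g(X_0,X_1).$$

On the right, the first sum is a martingale in forward time and the second is a martingale in backward time. In each coordinate, each increment lies conditionally in an interval of length 1. By Hoeffding's lemma, each coordinate $S_j$ of either sum satisfies $\mathbb E e^{\lambda S_j}\le e^{\lambda^2T/8}$. Hence
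$$\mathbb E\max_jS_j\le\inf_{\lambda>0}\Big(\frac{\ln m}\lambda+\frac{\lambda T}8\Big)=L\sqrt T.$$
The expectation on the right of (3) is therefore at most $L\sqrt T+1/2$. Also $W\le\sqrt T\sum_ew_ed_e+2$. So (3) is at most $L\sum_ew_ed_e+o(1)$.

Finally, pass to a subsequence along which every $y^T(u)$ converges. Since $\mathcal G$ is closed, Step 4 puts the limit in $K(\Phi(u))$. The limit satisfies (1). ∎

The number of classifiers plays no role, because each one computes (2) from the same walk. The only union bound is over the $m$ outcomes.

Theorem 4.1 applies directly to the multiplicative form of individual fairness [7, 18].

**Corollary 4.2.** *Suppose all $p_i(u)\in(0,1)$, and that $\ln p_i$ and $\ln(1-p_i)$ are 1-Lipschitz for $\mathcal D$. Then every composition with $m$ outcomes has a coupling with exact marginals that is $\sqrt{\pi\ln m}$-fair for $\mathcal D$.*

*Proof.* The derivative of $\ln\frac{\Phi}{1-\Phi}$ is $\frac{\varphi}{\Phi(1-\Phi)}\ge\frac{\varphi}{\min(\Phi,1-\Phi)}\ge\sqrt{2/\pi}$, as the normal hazard rate is increasing. So $\Phi^{-1}(p_i)$ is $\sqrt{2\pi}$-Lipschitz, and Theorem 4.1 applies. ∎

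With independent coins, the majority of $k$ such classifiers can have loss $\Omega(\sqrt k)$.

### 4.2 Arbitrary Fair Classifiers

The map $\Phi^{-1}$ is steep near 0 and 1. We handle this with a shared random threshold, so that small probabilities are treated in correspondingly rare draws.

**Theorem 4.3.** *For $0<\eta\le1/2$, every $f:\{0,1\}^k\to\Delta_m$ has an $\eta$-coupling rule with loss $126\sqrt{\ln m}\,\ln^{3/2}(1/\eta)$.*

*Proof.* Let $R=\sqrt{2\ln(1/\eta)}\ge1$, so that $\Phi(-R)\le\eta/2$. Let $[\cdot]$ denote clipping to $[-R,R]$, and put $B=\sqrt{1+R^4}$. For $q\in[0,1]$ and $w\in\mathbb R$ define
$$x(q)=[\Phi^{-1}(q)],\qquad \zeta_w(q)=[Bx(q)-R^2w].$$
Apply $\zeta_w$ to profiles coordinatewise. Let $Z$ be standard normal, let $y$ be the map of Theorem 4.1, and set
$$\hat p=\mathbb E\,\Phi(\zeta_Z(p)),\qquad \hat y(p)=\mathbb E\,y(\zeta_Z(p)).$$
By convexity of $\mathcal G$, we have $\hat y(p)\in K(\hat p)$. Now $\mathbb E\,\Phi(Bx-R^2Z)=\Phi(x)$ for every real $x$, and each of the two clippings changes a probability by at most $\eta/2$. Hence $\|\hat p-p\|_\infty\le\eta$.

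It remains to bound the loss. The function $\zeta_w$ is continuous and piecewise smooth. Its derivative is zero unless $|x|<R$ and $|Bx-R^2w|<R$, where $x=x(q)$. In that case the derivative is $B/\varphi(x)$, and
$$|x-w|\le\frac{|Bx-R^2w|}{R^2}+\Big(\frac B{R^2}-1\Big)|x|\le\frac1R+\frac1{2R^3}\le\frac2R .$$
It follows that $|w|\le3R$ and $\varphi(w)/\varphi(x)\le e^{|x||x-w|}\le e^2$. Thus $\zeta_w$ has Lipschitz constant at most $e^2B\,\mathbf 1[|w|\le3R]/\varphi(w)$. Integrating against $\varphi(w)\,dw$, we find that $\hat y$ has loss at most
$$\sqrt{\tfrac{\ln m}2}\cdot6Re^2B\le6e^2R^3\sqrt{\ln m}\le126\sqrt{\ln m}\,\ln^{3/2}(1/\eta).\qquad∎$$

This is part 2 of the Main Theorem. For example, suppose $k$ advertisers with a common metric compete for one slot under any fixed tie-breaking function of their bids. Then $m=k+1$. The platform can achieve loss $O(\sqrt{\log k}\,\log^{3/2}(1/\eta))$ while keeping every bidding probability to within $\eta$.

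## 5 Limits of Coupled Composition

Three effects multiply in our lower bound. A system can attend to $s$ different scales of acceptance probability. At each scale, many classifiers together can locate an individual in $n$ dimensions. The outcome can then report on $b$ such locations at once.

**Theorem 5.1.** *Let $s,n,b\ge1$ be integers. If $m\ge400\,sn3^b$ and $0\le\eta\le2^{-n-2s-18}$, then $\Lambda(m,\eta)\ge10^{-4}\,s\sqrt{nb}$.*

We use the following form of a known fact [20].

**Lemma 5.2.** *For $J=400n$ there are $H_1,\dots,H_J\in\{\pm1\}^n$ with the following property. For each $z\in\{\pm1\}^n$ there is $c_z\in[-1,1]^J$ such that $\frac1J\sum_jc_z(j)H_j=z/(2\sqrt n)$.*

*Proof.* Choose the $H_j$ independently and uniformly. Khintchine's inequality with its sharp constant [22] states that $\mathbb E|\langle H_1,v\rangle|\ge\|v\|_2/\sqrt2$. The symmetrization and contraction inequalities [15] give, with independent random signs $\varepsilon_j$,
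$$\mathbb E\sup_{\|v\|_2\le1}\Big|\frac1J\sum_j|\langle H_j,v\rangle|-\mathbb E|\langle H_1,v\rangle|\Big|\le4\,\mathbb E\Big\|\frac1J\sum_j\varepsilon_jH_j\Big\|_2\le4\sqrt{n/J}=\frac15 .$$
So for some choice, $\frac1J\sum_j|\langle H_j,v\rangle|\ge\|v\|_2/2$ for all $v$. The left side is the support function of $\{\frac1J\sum_jc_jH_j:c\in[-1,1]^J\}$. This set therefore contains the Euclidean ball of radius $1/2$. ∎

*Proof of Theorem 5.1.* **The classifiers.** An individual is an array $u=(u_{t,a})_{t\le s,\,a\le b}$ of vectors $u_{t,a}\in[-1,1]^n$. For each $t$, $a$ and $z\in\{\pm1\}^n$ there is a classifier with acceptance probability
$$p_{t,a,z}(u)=2^{-t}\min\big\{1,\max\{0,\ 8\langle z,u_{t,a}\rangle/n-1\}\big\}.$$

**The composition function.** Given the answers $x$, let $A_t$ be the set of $a$ such that $x_{t,a,z}=1$ for some $z$, and let $z_{t,a}$ be the first such $z$. Put $N_t=|A_t|$ and $M=\max_t2^t\sqrt{N_t}$.

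The system takes the first $t$ attaining $M$ and a uniform $j\le J$. It sets $\sigma_a=0$ for $a\notin A_t$. For $a\in A_t$ it draws $\sigma_a\in\{\pm1\}$ with mean $c_{z_{t,a}}(j)$. The outcome is $o=(t,j,\sigma)$, so there are at most $sJ3^b\le m$ outcomes.

**The test.** Take any $\eta$-coupling rule with loss $L$, and let $y(u)$ be the resulting outcome distribution. For $o=(t,j,\sigma)$, let $|\sigma|$ be the number of nonzero entries of $\sigma$, and define
$$\psi_o(u)=\frac{2^t}{\sqrt{|\sigma|}}\sum_a\sigma_a\langle H_j,u_{t,a}\rangle ,$$
with $\psi_o=0$ if $\sigma=0$. We bound $\Psi=\mathbb E_u\sum_oy_o(u)\psi_o(u)$ from both sides, for uniformly random $u$.

**The test is large.** Fix $u$. Call an acceptance *false* if its classifier has $p_{t,a,z}(u)=0$, and let $F$ be the number of false acceptances in $x$. Then $\mathbb EF\le sb2^n\eta$. An acceptance that is not false has $\langle z,u_{t,a}\rangle\ge n/8$, and a false one has $\langle z,u_{t,a}\rangle\ge-n$. At most $\min(F,N_t)\le\sqrt{FN_t}$ of the $z_{t,a}$ at the chosen scale $t$ are false. So by Lemma 5.2,
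$$\mathbb E[\psi_o(u)\mid x]=\frac{2^t}{2\sqrt{nN_t}}\sum_{a\in A_t}\langle z_{t,a},u_{t,a}\rangle\ge\frac{\sqrt n}{16}\big(M-9\cdot2^s\sqrt F\big). \tag{4}$$
The inequality also holds when $M=0$, as then $\psi_o=0$.

Since $N_t\le\min(b,M^24^{-t})$, summing two geometric series gives
$$\sum_t2^tN_t\le\sum_t\min(b2^t,M^22^{-t})\le4M\sqrt b. \tag{5}$$
If $\|u_{t,a}\|_1\ge n/4$, then the classifier with $z=\operatorname{sign}(u_{t,a})$ accepts with probability at least $2^{-t}-\eta\ge2^{-t-1}$. For uniform $u$, the variable $\|u_{t,a}\|_1/n$ lies in $[0,1]$ and has mean $1/2$. It is therefore at least $1/4$ with probability at least $1/3$.

Take expectations in (4) and (5), first over $x$ for fixed $u$, and then integrate the resulting bound over $u$. This gives
$$\Psi\ge\frac{\sqrt n}{16}\Big(\frac{sb/6}{4\sqrt b}-9\cdot2^s\sqrt{sb2^n\eta}\Big)\ge\frac{s\sqrt{nb}}{768}.$$

**The test is small.** We can write $\psi_o(u)=\sum_{i\le n}\sum_{t,a}\gamma_{o,i}(t,a)\,2^tu_{t,a,i}$, where each vector $\gamma_{o,i}\in\mathbb R^{s\times b}$ has Euclidean norm at most 1. The map $y$ is Lipschitz, hence differentiable almost everywhere. For $r$ uniform on $[-1,1]$ and Lipschitz $\phi$, integration by parts gives $\mathbb E[r\phi(r)]=\mathbb E[\frac{1-r^2}2\phi'(r)]$. Applying this identity, then Cauchy–Schwarz, and then Khintchine's inequality with random signs $\varepsilon_{t,a}$, we get
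$$\Psi\le\frac12\sum_{i\le n}\mathbb E_u\sum_o\Big(\sum_{t,a}(2^t\partial_{t,a,i}\,y_o)^2\Big)^{1/2}\le\frac1{\sqrt2}\sum_{i\le n}\mathbb E_{u,\varepsilon}\Big\|\sum_{t,a}\varepsilon_{t,a}2^t\partial_{t,a,i}\,y\Big\|_1 .$$
The last vector is the derivative of $y$ in a direction along which every acceptance probability changes at rate at most $8/n$. Its norm is thus at most $16L/n$. So $\Psi\le12L$, and $L\ge s\sqrt{nb}/9216$. ∎

For part 3 of the Main Theorem, take
$$s=n=\big\lfloor(\log_2(1/\eta)-18)/3\big\rfloor,\qquad b=\big\lfloor\log_3\big(m/(400sn)\big)\big\rfloor.$$
If $\eta_0$ is small enough, then $s=n=\Theta(\ln(1/\eta))$. The assumption $m\ge\ln^3(1/\eta)$ gives $m/(400sn)\ge m^{1/3}/100$, so $b=\Omega(\ln m)$.

For the lower bound in part 4, take $n=b=1$ and $s=\lfloor m/1200\rfloor$. For $m<1200$, use $\Lambda(m,0)\ge1$.

The factor $\sqrt{\log m}$ in Theorem 4.1 is also optimal, since any improvement would carry through the proof of Theorem 4.3.

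## 6 Exact Composition

An auditor may insist that no classifier's behavior change at all. Theorem 4.3 then says nothing, because acceptance probabilities can occupy arbitrarily many scales. We show that the number of outcomes still controls the loss.

**Theorem 6.1.** *Every $f:\{0,1\}^k\to\Delta_m$ has a $0$-coupling rule with loss $O(m^{3/2})$.*

Let $\Omega=[-1,1]^m$, and let $h_p(g)=\max_{y\in K(p)}\langle g,y\rangle$. We will obtain the rule as an averaged gradient of a shortest-path function. Lemma 6.3 shows that there are no negative cycles, and Lemma 6.2 supplies the random order used in its proof.

**Lemma 6.2.** *Every finite $V\subset\Omega$ has a random total order such that, for each fixed chain $V\supseteq V_1\supseteq V_2\supseteq\cdots$ of nonempty sets,*
$$\mathbb E\sum_i\|\operatorname{top}V_i-\operatorname{top}V_{i+1}\|_\infty\le C_0m .$$
*Here $\operatorname{top}$ denotes the highest element, and $C_0$ is an absolute constant.*

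*Proof.* For each level $q\ge1$, partition $\Omega$ into $2^{qm}$ dyadic cubes of side $2^{1-q}$. Give each cube $Q$ an independent exponential variable $E_Q$ of mean 1. The score of a point $g$ is $\sum_q2^{-q/2}E_{Q_q(g)}$, where $Q_q(g)$ is its cube at level $q$. Order $V$ by score. Ties have probability zero. If $S(V')$ is the highest score in $V'\subseteq V$, then
$$0\le\mathbb ES(V')\le\sum_q2^{-q/2}(1+qm)=O(m).$$

Let $V''\subseteq V'$. Fix a cube $Q$ at level $q$, and condition on all variables except $E=E_Q$. There are $\alpha,\alpha'\in[0,\infty]$ such that, almost surely, $\operatorname{top}V'\in Q$ exactly when $E>\alpha$, and $\operatorname{top}V''\in Q$ exactly when $E>\alpha'$. The gap $S(V')-S(V'')$ is nonnegative. As a function of $E$, its slope is $2^{-q/2}(\mathbf 1[E>\alpha]-\mathbf 1[E>\alpha'])$. So when $\alpha<\alpha'$,
$$2^{q/2}\,\mathbb E\big[(S(V')-S(V''))\mathbf 1[E>\alpha]\big]\ge\mathbb E(\min(E,\alpha')-\alpha)_+=\Pr[\alpha<E<\alpha'].$$
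The right side is the probability that $Q$ contains $\operatorname{top}V'$ but not $\operatorname{top}V''$. That probability is zero when $\alpha\ge\alpha'$.

Summing over $Q$, the two tops lie in different cubes of level $q$ with probability at most $2^{q/2}\,\mathbb E[S(V')-S(V'')]$. Points first separated at level $q$ are within distance $2^{2-q}$. Therefore
$$\mathbb E\|\operatorname{top}V'-\operatorname{top}V''\|_\infty\le\sum_q2^{2-q/2}\;\mathbb E[S(V')-S(V'')].$$
This bound telescopes along the chain. ∎

**Lemma 6.3.** *For all $p_1,\dots,p_n\in[0,1]^k$ and $g_0,\dots,g_n\in\Omega$ with $g_n=g_0$,*
$$\sum_{t=1}^nh_{p_t}(g_t-g_{t-1})\ge-48C_0m\sum_{t=1}^{n-1}\|p_{t+1}-p_t\|_\infty .$$

*Proof.* Take any $\lambda>\sum_{t<n}\|p_{t+1}-p_t\|_\infty$. Choose real numbers $0<x_1<\dots<x_n<\lambda$ with $x_{t+1}-x_t\ge\|p_{t+1}-p_t\|_\infty$. Let $\Gamma:\mathbb R\to\Omega$ be the right-continuous step function that starts at $g_0$ and jumps to $g_t$ at $x_t$. Order its values by Lemma 6.2, and let $\gamma(S)$ be its top value on an interval $S$.

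**Blocks.** A *window* of level $j\ge0$ is an interval $W=[i2^{-j}\lambda,(i+1)2^{-j}\lambda)$ with $i\in\mathbb Z$. Let $W^+$ be the next window of the same level. The *cut* of $W$ is its leftmost point at which $\Gamma=\gamma(W)$. Every cut of level $j$ is also a cut of level $j+1$.

The *blocks* of level $j$ are the nonempty sets
$$I=\{t:\operatorname{cut}(W)<x_t\le\operatorname{cut}(W^+)\}.$$
They form successively finer partitions of $\{1,\dots,n\}$, and we stop at a level where all are singletons. Add a root block $\{1,\dots,n\}$ above level 0. Let $G_I=\sum_{t\in I}(g_t-g_{t-1})$. Then $G_I=0$ for the root, and $G_I=\gamma(W^+)-\gamma(W)$ for the other blocks.

**Outcome distributions.** Let $\rho_I$ be the $\ell_\infty$ diameter of $\{p_t:t\in I\}$. From the root downward, enclose this set in a cube $a_I+[0,\rho_I]^k$ lying inside the cube of the parent block $I'$. This can be done one coordinate at a time. The root's parent cube is $[0,1]^k$.

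Put $\alpha_I=\rho_{I'}-\rho_I$. Then $a_I-a_{I'}=\alpha_Iq_I$ for some $q_I\in[0,1]^k$. Choose $y_I\in K(q_I)$. For each $t$, telescoping gives $\sum_{I\ni t}\alpha_I=1$ and $\sum_{I\ni t}\alpha_Iq_I=p_t$. Hence $\sum_{I\ni t}\alpha_Iy_I\in K(p_t)$. The block associated with a window $W$ has $\alpha_I\le\rho_{I'}\le4|W|$, so
$$\sum_th_{p_t}(g_t-g_{t-1})\ge\sum_I\alpha_I\langle y_I,G_I\rangle\ge-4\sum_W|W|\,\|\gamma(W^+)-\gamma(W)\|_\infty . \tag{6}$$

**Summing over windows.** Only pairs with $W\cup W^+\subseteq[-\lambda,2\lambda)$ contribute to (6). Split each term by the triangle inequality at $\gamma(W\cup W^+)$. For the parts involving $\gamma(W)$,
$$\sum_W|W|\,\|\gamma(W\cup W^+)-\gamma(W)\|_\infty=2\int_{-\lambda}^{2\lambda}\sum_{W:\ x\in\text{left half of }W}\|\gamma(W\cup W^+)-\gamma(W)\|_\infty\,dx .$$
For fixed $x$, list the windows in the inner sum as $W_1,W_2,\dots$ by decreasing size. Then
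$$W_1\cup W_1^+\supseteq W_1\supseteq W_2\cup W_2^+\supseteq W_2\supseteq\cdots .$$
By Lemma 6.2, the inner sum has expectation at most $C_0m$. So these parts contribute at most $6C_0m\lambda$ in expectation. The parts involving $\gamma(W^+)$ are bounded in the same way, using the right half of $W^+$. Taking expectations in (6) gives the lower bound $-48C_0m\lambda$, and $\lambda$ was arbitrary. ∎

*Proof of Theorem 6.1.* Put $L_0=48C_0m$. On $[0,1]^k\times\Omega$, allow two kinds of moves:

- from $(p,g)$ to $(p,g')$, at cost $h_p(g'-g)$;
- from $(p,g)$ to $(q,g)$, at cost $L_0\|p-q\|_\infty$.

By Lemma 6.3, every closed sequence of moves has nonnegative cost. Hence the infimum $P(p,g)$ of the costs of reaching $(p,g)$ from $(0,0)$ is finite. It satisfies
$$P(p,g')-P(p,g)\le h_p(g'-g),\qquad |P(p,g)-P(q,g)|\le L_0\|p-q\|_\infty .$$
By the first inequality, $P(p,\cdot)$ is Lipschitz. At almost every $g$, its gradient satisfies $\langle\nabla_gP,v\rangle\le h_p(v)$ for all $v$, and so lies in $K(p)$.

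Let $\nu(g)=\prod_j\cos^2(\pi g_j/2)$. This is a probability density on $\Omega$ that vanishes on the boundary. Define
$$y(p)=\int_\Omega\nabla_gP(p,g)\,\nu(g)\,dg\in K(p).$$
Under $\nu$, the coordinates of $\nabla\ln\nu$ are independent, with mean 0 and variance $\pi^2$. For $v\in\{\pm1/2\}^m$, integration by parts and Cauchy–Schwarz give
$$\langle v,y(p)-y(q)\rangle=-\int_\Omega\big(P(p,g)-P(q,g)\big)\langle v,\nabla\ln\nu\rangle\,\nu\,dg\le\frac\pi2\sqrt m\,L_0\|p-q\|_\infty .\qquad∎$$

This completes the proof of the Main Theorem.

## 7 Conclusions and Future Work

**Conclusion 1.** Individual fairness has a composition theorem, and the dependence among the components' coins is part of the design of a fair system.

**Conclusion 2.** A small tolerance makes an exponential difference. Exact acceptance probabilities can force a loss linear in the number of outcomes. Any fixed tolerance reduces it to $O(\sqrt{\log m})$.

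### 7.1 Future Work

The order of $\Lambda(m,0)$ remains open between $m$ and $m^{3/2}$. More generally, we prove matching bounds only for $\eta\ge\exp(-m^{1/3})$.

Our general rules are obtained by duality and compactness. On a finite universe an optimal coupling solves a linear program with about $|U|2^k$ variables, and we make no claim of efficiency in $k$. The rules also need acceptance probabilities, not merely sampled answers.

Finally, coupling preserves each classifier's behavior but changes the outcome distribution of the system, as any repair of an unfair system must. A shared threshold, for instance, makes rejections coincide. How fairness under composition trades off against such monoculture [14] deserves study.

## References

[1] K. Bairaktari, P. Langton, H. L. Nguyen, N. Smedemark-Margulies, J. Ullman. Fair and useful cohort selection. arXiv:2009.02207.

[2] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.

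[3] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable composition. arXiv:2604.10423.

[4] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA 2020.

[5] S. Chawla, C. Ilvento, M. Jagadeesan. Multi-category fairness in sponsored search auctions. FAT* 2020.

[6] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.

[7] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.

[8] C. Dwork, C. Ilvento. Fairness under composition. ITCS 2019. arXiv:1806.06122.

[9] C. Dwork, C. Ilvento, M. Jagadeesan. Individual fairness in pipelines. FORC 2020.

[10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[12] C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 2018.

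[13] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[14] J. Kleinberg, M. Raghavan. Algorithmic monoculture and social welfare. *PNAS*, 2021.

[15] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991. Lemma 6.3 and Theorem 4.12.

[16] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

[17] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.

[18] M. Mossé. Multiplicative metric fairness under composition. FORC 2023.

[19] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[20] G. Schechtman. Random embeddings of Euclidean spaces in sequence spaces. *Israel J. Math.*, 1981.

[21] M. Sellke. Chasing convex bodies optimally. SODA 2020.

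[22] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

[23] J. Wu, Y. Chen, Y. Liu. Metric-fair classifier derandomization. ICML 2022.
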